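# Optimal Noise Exponents of Distributed Prescribed-Time Observers for Nonlinear Systems in Block-Triangular Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the state of a Lipschitz system in block-triangular form can be estimated by a prescribed time. The states are real, each sensor has noise of known size $\delta$, and the last equation of each block has a bounded disturbance. Every equation may depend on time and on all earlier blocks. As $\delta\to0$, the optimal worst-case error in block $i$ has order $\delta^{1/r_i}$, where the integer $r_i$ is given by an explicit recursion in the block lengths. For $N$ blocks of length three, $r_N$ is the largest product of positive integers with sum $N+2$. A distributed moving-horizon observer attains this order at every node of a strongly connected digraph, for all initial conditions. It needs sampling periods and link delays of order $\sqrt\delta$, and it solves a generally nonconvex feasibility problem. A single autonomous system shows that no estimator does better. In contrast, cascade observers with linear, model-independent gains have a strictly worse exponent on this class as soon as two blocks have length at least three, however the gains vary in time.

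## I. Introduction

In distributed state estimation, several nodes each measure part of a system and exchange data so that all of them can recover the whole state. The linear theory is well developed [2], [3]. Prescribed-time observers [4] add a deadline, which the user selects without knowing the initial state. De Heij, Niazi, Johansson, and Ahmed [1] combine the two ideas for nonlinear block-triangular systems, using gains that diverge at the deadline. They leave measurement noise, model uncertainty, and more general nonlinearities open.

Under noise, exact convergence is impossible, and the question becomes how small the error can be made. Diverging gains are known to be fragile [5], and bounded gains limit the achievable contraction [6]. These results concern particular mechanisms rather than the information in the measurements. For one output the information limit is classical: a chain of $n$ integrators with a bounded disturbance can be estimated to order $\delta^{1/n}$ and no better [7], [8]. Linear high-gain observers attain that order [9]. Fractional exponents caused by singular sampling are studied in [12]. For multi-output block-triangular forms there are established designs [10], [11], but we know of no matching upper and lower bounds.

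The difficulty is that errors in earlier blocks act as disturbances on later ones. Bounding these disturbances by their amplitude, block after block, suggests the error $\delta^{1/s_i}$ with
$$s_i=n_1(n_2-1)\cdots(n_i-1),$$
where $n_j$ is the length of block $j$. We show that this is not the true limit. A large error in a derivative must oscillate, and a real oscillation must cross zero. At a crossing, the coupling into the next block is almost exact, so the next sensor reveals its own block. An optimal estimator benefits from these instants without knowing when they occur.

This paper gives two results for Lipschitz systems with real states, blocks of length at least two, bounded disturbances in the last equations, and small noise of known size.

1. We find the exact order $\delta^{1/r_i}$ of the optimal worst-case error (Theorem 1). A distributed observer attains it from the prescribed time onward, provided that sampling and communication are fast enough. The lower bound applies to every estimator, including centralized ones.
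2. We prove that cascade observers with linear, model-independent gains cannot beat $\delta^{1/s_i}$ on the class, which allows known time dependence (Theorem 2). Since $s_i>r_i$ once two blocks have length at least three, the single-output optimality of high-gain designs does not extend to these observers. For two blocks, the same barrier holds for arbitrary nonlinear injection, provided that the model is evaluated only at the cascade's own estimates.

Estimating by a trajectory consistent with the data, and bounding the error below by two indistinguishable trajectories, are standard ideas from optimal recovery and set-membership and moving-horizon estimation [13]–[15]. Complexifying a multi-affine map is also standard. The contribution is the evaluation of the optimal error and the resulting separation.

## II. Preliminaries

*Notations:* $|\cdot|$ is the maximum norm, and $\|g\|$ is the essential supremum of $|g|$ on a given compact interval $I$. We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the block lengths, the Lipschitz constant $\gamma$, and the prescribed time $T$.

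For continuous $g$ and $0<L\le |I|$, the *persistent level* of $g$ at scale $L$ is
$$\langle g\rangle_L=\max_{J\subset I,\ |J|=L}\ \min_{t\in J}|g(t)|,$$
where $J$ ranges over closed intervals. Every such interval contains a point where $|g|\le\langle g\rangle_L$. The level is nonincreasing in $L$.

**Fact 1.** Let $g$ be absolutely continuous and $f$ continuous, both real-valued.

- (a) $\|g\|\le\langle g\rangle_L+L\|\dot g\|$.
- (b) If $|\dot g-f|\le\beta$ almost everywhere and $3L\le|I|$, then $\langle f\rangle_{3L}\le 2\langle g\rangle_L/L+\beta$.

Part (a) is immediate. For (b), pick points with $|g|\le\langle g\rangle_L$ in the first and last thirds of an interval of length $3L$. The mean of $f$ between them obeys the stated bound, and a continuous real function attains its mean.

**Fact 2** (McShane [16]). A real $\gamma$-Lipschitz function on a subset of a metric space has a $\gamma$-Lipschitz extension to the whole space.

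*Graph theory:* The nodes $1,\dots,N$ communicate over a digraph $\mathcal G$. If $\mathcal G$ is strongly connected, each node reaches every other along at most $N-1$ edges.

## III. System Definition

Consider $N$ blocks $x_i=\operatorname{col}(x_{i1},\dots,x_{in_i})\in\mathbb R^{n_i}$, with $n_i\ge2$ and $n=\sum_i n_i$, governed for $t\ge0$ by
$$
\begin{aligned}
\dot x_{ik}&=x_{i,k+1}+\varphi_{ik}(t,x),\qquad 1\le k<n_i,\\
\dot x_{in_i}&=\varphi_{in_i}(t,x)+w_i(t),\\
y_i&=x_{i1}+v_i(t).
\end{aligned}\tag{1}
$$
In compact form, $\dot x=Ax+\varphi(t,x)+Bw$ and $y=Hx+v$. Node $i$ measures $y_i$. The function $\varphi$ is known, and its time dependence accounts for known inputs.

**Assumption 1.** Each $\varphi_{ik}$ is measurable in $t$, with $\varphi_{ik}(\cdot,0)$ locally integrable. It depends on $x$ only through $x_1,\dots,x_{i-1},x_{i1},\dots,x_{ik}$, and it is $\gamma$-Lipschitz in these variables, with $\gamma>0$.

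The set of all such $\varphi$ is denoted by $\mathcal F$. This is a block-triangular form of the kind studied in [10], [11]. The systems in [1] have nonlinearities only in the last equation of each block.

**Assumption 2.** The signals $w,v$ are measurable, with $|w(t)|\le1$ and $|v(t)|\le\delta$ for all $t$. The bound $\delta$ is known.

A triple $(x(0),w,v)$ is *admissible* if Assumption 2 holds. The initial state is unrestricted. A general disturbance bound reduces to this case by rescaling $x$.

**Assumption 3.** The digraph $\mathcal G$ is strongly connected. Sensors take time-stamped samples at the multiples of $h$, each transmission takes at most $h$, and $Nh\le\sqrt\delta$.

## IV. Design Problem

### A. Optimal Accuracy at the Prescribed Time

Fix $T>0$. The best possible accuracy for $x_{ik}$ is
$$\mathcal E_{ik}(\varphi,\delta)=\inf_\Psi\ \sup_{\text{admissible}}\ \big|x_{ik}(T)-\Psi(y|_{[0,T]})\big|.$$
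Here $\Psi$ is any map of the complete, continuous-time record of all sensors. It may depend on $\varphi$ and $\delta$.

Put $m_i=n_i-2$ and $M_{ji}=m_{j+1}+\dots+m_i$, with $M_{ii}=0$. Define $r_1=n_1$. For $i\ge2$, let $r_i=r_{i-1}$ if $m_i=0$, and otherwise let
$$r_i=\max\Big\{n_1+M_{1i},\ \ 2+2M_{1i},\ \ \max_{1\le j<i}r_jM_{ji}\Big\}.\tag{2}$$
Then $2\le r_1\le\dots\le r_N$. We write $R_i=\delta^{1/r_i}$.

If $n_1\ge3$, the middle term of (2) is redundant. It is at most $n_1+M_{1i}$ when $M_{1i}=1$, and at most $r_1M_{1i}$ when $M_{1i}\ge2$. In that case (2) has a simple meaning: *cut the list $(n_1,m_2,\dots,m_i)$ into consecutive segments and multiply the segment sums; $r_i$ is the largest product obtainable.*

### B. Distributed Observer

Each node forwards every sample when it first obtains it. At time $t\ge T$, node $l$ selects any solution $\hat x$ of the state equations in (1) on $[t-T,t]$, with disturbance bounded by one, such that
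$$|y_i(s)-\hat x_{i1}(s)|\le\delta\tag{3}$$
for all samples it has received with $s\in[t-T,t]$. It outputs $z^l(t)=\hat x(t)$.

The true trajectory satisfies (3), so a selection exists. With $h=\sqrt\delta/N$, each node stores $O(N^2T/\sqrt\delta)$ samples.

### C. Cascade Observers

A *linear cascade observer* consists of finitely many copies
$$\dot z^l=Az^l+\varphi(t,z^l)+K^l(t)(y-Hz^l)+\sum_{l'}J^{ll'}(t)(z^{l'}-z^l),\tag{4}$$
with fixed initial values and block lower triangular gains. Thus the correction to block $i$ uses only outputs and blocks of index at most $i$. The gains may depend on $\delta,\gamma,T$, and the graph, but not on $\varphi$. This covers the architecture of [1] when each local gain acts on its own block, as in the example there.

For $N=2$ we also consider *nonlinear cascades*. These are deterministic observers with two properties:

- they access $\varphi$ only by evaluating it at their own estimates;
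- their first-block estimates stay at zero when $y_1\equiv0$ and $\varphi_{1k}\equiv0$ for all $k$.

Their injection terms are otherwise arbitrary and may be discontinuous.

## V. Main Results

**Theorem 1.** *Let Assumptions 1–3 hold. There are $\delta_0,c,C>0$, depending only on $n_1,\dots,n_N,\gamma,T$, such that the following holds for $0<\delta\le\delta_0$.*

*(i) For every $\varphi\in\mathcal F$, all admissible data, every node $l$, and all $t\ge T$, the observer (3) satisfies $|x_i(t)-z_i^l(t)|\le C\delta^{1/r_i}$. More precisely,*
$$|x_{ik}(t)-z^l_{ik}(t)|\le C\,\delta^{(n_i-k+1)/r_i},\qquad 2\le k\le n_i.\tag{5}$$

*(ii) There is an autonomous $\varphi^*\in\mathcal F$, independent of $\delta$, such that for every $i$,*
$$\mathcal E_{ik}(\varphi^*,\delta)\ge c\,\delta^{(n_i-k+1)/r_i}\qquad\text{for }k=n_i\text{ and for }3\le k\le n_i.$$

Hence the optimal worst-case error in block $i$ has exact order $\delta^{1/r_i}$. The exponent depends neither on the deadline nor on the graph. For $k=2<n_i$, only the upper bound (5) is claimed.

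The proof uses two lemmas. The first is an interpolation inequality in which a persistent level replaces the usual supremum.

**Lemma 1.** *Let $p\ge2$, and let $g_1,\dots,g_p$ be real and absolutely continuous on $I$, with $|I|\le1$. Suppose that almost everywhere*
$$|\dot g_k-g_{k+1}|\le\beta+\gamma\max_{j\le k}\|g_j\|\ \ (k<p),\qquad|\dot g_p|\le D+\gamma\max_{j\le p}\|g_j\|.$$
*Put $a(L)=\langle g_1\rangle_L+\beta L$. If $3^{p-1}L\le|I|$, then*
$$\langle g_p\rangle_{3^{p-1}L}\lesssim L^{1-p}a(L)+\max_{j<p}L^{j+1-p}\|g_j\|.\tag{6}$$
*There is also $L_0>0$, depending only on $p,\gamma,|I|$, such that for $L\le L_0$,*
$$\|g_k\|\lesssim L^{1-k}\big(a(L)+DL^p\big),\qquad 1\le k\le p.\tag{7}$$

*Proof.* See Appendix A. ∎

The second lemma supplies trajectories that the sensors cannot detect. Let $\kappa=\min\{\gamma,1\}/12$. For a smooth signal $e:[0,T]\to\mathbb R^n$, define the residuals $u_{ik}=\dot e_{ik}-e_{i,k+1}$ for $k<n_i$. Call $e$ *concealed* if:

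- **(C1)** $|e_{i1}|\le\delta$, $|e_{in_i}|\le1$, and $|\dot e_{in_i}|\le1$ for all $i$, and $|e_{12}|\le1/2$;
- **(C2)** the residuals of block 1 vanish, and every other residual is $6\kappa$-Lipschitz in time and satisfies $|u_{ik}(t)|\le3\kappa\max_{j<i}|e_{jn_j}(t)|$.

A *wave* of amplitude $a$ and scale $L$ is a function $a\sin(t/L+\theta)$.

**Lemma 2.** *Let $\delta\le1$ and $c_i=\kappa^{i-1}/2$. For each $i$ there is a concealed signal, zero in the blocks after $i$, with the following property. For $k=n_i$ and for $3\le k\le n_i$, the coordinate $e_{ik}$ is a wave of amplitude $c_iR_i^{n_i-k+1}$ and scale $R_i$. The phase of any one of these waves can be prescribed.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 1(i).* Fix a node and a time $t\ge T$. Let $e=x-\hat x$ on $I=[t-\min\{T,1\},t]$, and put
$$\sigma=\sqrt\delta,\qquad\rho_i=\max_{j\le i}|e_j|,\qquad\rho_0=0.$$
Take one $L_0\le|I|$ valid in Lemma 1 for all $p\le n$. Choose $\delta_0$ so that $3^nR_N\le L_0$.

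The node has received all samples taken by time $t-(N-1)h$. Every subinterval of $I$ of length $\sigma\ge Nh$ contains such a sampling time. Hence
$$\langle e_{i1}\rangle_\sigma\le2\delta.\tag{8}$$
By Assumptions 1 and 2,
$$|\dot e_{ik}-e_{i,k+1}|\le\gamma\max\{\rho_{i-1},|e_{i1}|,\dots,|e_{ik}|\}\ \ (k<n_i),\qquad|\dot e_{in_i}|\le2+\gamma\rho_i.\tag{9}$$

*Step 1: Boundedness.* Apply (7) to blocks $1,\dots,N$ in turn, with $L=L_0$, $\beta=\gamma\|\rho_{i-1}\|$, and $D=2+\beta$. This gives $\|e\|\lesssim1$. By (9), $\|\dot e\|\lesssim1$, so all $e_{ik}$ and $\rho_i$ have Lipschitz constants $\lesssim1$. Fact 1(a) and (8) now give $\|e_{i1}\|\lesssim\sigma$.

*Step 2: A pointwise bound.* For $s\in I$, take an interval $J\subset I$ of length $3\sigma$ containing $s$. On $J$ we have $|\dot e_{i1}-e_{i2}|\lesssim\rho_{i-1}(s)+\sigma$. By Fact 1(b) and (8), some point of $J$ has $|e_{i2}|\lesssim\delta/\sigma+\rho_{i-1}(s)+\sigma$. Lipschitz continuity then yields
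$$|e_{i2}(s)|\lesssim\rho_{i-1}(s)+\sigma\qquad\text{for all }s\in I.\tag{10}$$

*Step 3: Comparison functions.* For $0<L\le1$, define
$$
\begin{aligned}
F_1(L)&=\delta L^{1-n_1},&Q_1(L)&=\max\{F_1(L),\sigma,R_1L\},\\
F_i(L)&=Q_{i-1}(L)L^{-m_i},&Q_i(L)&=\max\{F_i(L),R_iL\}\qquad(i\ge2).
\end{aligned}
$$
Then $Q_i(L)\ge\max\{\sigma,R_iL\}$. Each of these functions is a maximum of powers of $L$, so multiplying $L$ by a fixed constant changes it by a bounded factor.

If $i\ge2$ and $m_i\ge1$, unrolling the recursion gives
$$F_i(L)=\max\Big\{\delta L^{1-n_1-M_{1i}},\ \sigma L^{-M_{1i}},\ \max_{j<i}R_jL^{1-M_{ji}}\Big\}.$$
This function is nonincreasing and at least $R_{i-1}$. Its terms equal $L$ at $L=\delta^{1/r}$, where $r$ is the corresponding term of (2). Therefore
$$F_i(R_i)=R_i.\tag{11}$$
The function $F_1$ is also nonincreasing and satisfies (11).

*Step 4: Induction over the blocks.* We claim that
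$$\|e_{ik}\|\lesssim R_i^{n_i-k+1}\ \ (2\le k\le n_i),\qquad\langle\rho_i\rangle_L\lesssim Q_i(L)\ \ (0<L\le|I|).\tag{12}$$
Since $\|e_{i1}\|\lesssim\sigma\le R_i$, the first bound for blocks $1,\dots,i$ implies $\|\rho_i\|\lesssim R_i$.

If $i\ge2$ and $m_i=0$, then $R_i=R_{i-1}$ and $Q_i=Q_{i-1}$. By (10), $\rho_i\lesssim\rho_{i-1}+\sigma$ pointwise, and (12) follows.

In the remaining cases we apply Lemma 1 to a chain $g_1,\dots,g_p$ ending in $e_{in_i}$.

- If $i=1$, use the whole block, with $p=n_1$, $\beta=0$, and $D=2$. By (8), $a(L)\le2\delta$ for $L\ge R_1$.
- If $i\ge2$ and $m_i\ge1$, use $e_{i2},\dots,e_{in_i}$, with $p=m_i+1$. Here $\beta=\gamma\max\{\|\rho_{i-1}\|,\|e_{i1}\|\}\lesssim R_{i-1}$ and $D=2+\beta\lesssim1$. By (10) and the induction hypothesis, $\langle e_{i2}\rangle_L\lesssim Q_{i-1}(L)$. Also $\beta L\lesssim Q_{i-1}(L)$.

In both cases,
$$a(L)\lesssim L^{p-1}F_i(L)\qquad\text{for }R_i\le L\le|I|.$$
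Taking $L=R_i$ in (7) and using (11), we obtain $\|g_k\|\lesssim R_i^{p-k+1}$. This is the first part of (12).

For $R_i\le L\le3^{1-p}|I|$, inequality (6) gives
$$\langle e_{in_i}\rangle_{3^{p-1}L}\lesssim F_i(L)+\max_{j<p}R_i^2(R_i/L)^{p-j-1}\lesssim Q_i(L).$$
Every other coordinate of blocks $1,\dots,i$ is uniformly $\lesssim\max\{R_i^2,\sigma,R_{i-1}\}\le Q_i(L)$, where $R_0=0$. This proves the second part of (12) at all scales between $3^{p-1}R_i$ and $|I|$.

At a smaller scale $L$, monotonicity of $F_i$ and (11) give $\langle\rho_i\rangle_L\le\|\rho_i\|\lesssim R_i\lesssim F_i(L)$. The induction is complete. Evaluating (12) at time $t$ proves (i). ∎

*Proof of Theorem 1(ii).* Enumerate by $q=1,2,\dots$ all triples consisting of a dyadic noise level $\delta\le1$ and indices $i,k$ as in the statement. For the $q$th triple, Lemma 2 provides a concealed signal $e^q$ with
$$|e^q_{ik}(T)|=c_iR_i^{n_i-k+1}.$$
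Define a reference trajectory on $[0,T]$ by
$$\bar x^q_{11}(t)=q(T+3)+t,\qquad\bar x^q_{12}(t)=1,$$
with all other coordinates zero. Its first coordinate serves as a clock.

Set $\varphi^*_{j\nu}=0$ if $j=1$ or $\nu=n_j$. In the other cases, regard $\varphi^*_{j\nu}$ as a function of $x_1,\dots,x_{j-1}$, and prescribe
$$\varphi^*_{j\nu}(\bar x^q(t))=0,\qquad\varphi^*_{j\nu}(\bar x^q(t)+e^q(t))=u^q_{j\nu}(t)$$
for all $q$ and $t\in[0,T]$. We check that these values are $12\kappa$-Lipschitz, which also shows that they are well defined.

- Along a perturbed curve, $x_{11}$ increases at rate at least $1/2$, and the value is $6\kappa$-Lipschitz in time.
- The last coordinate of each block is constant along a reference curve. The distance from $\bar x^q(t)+e^q(t)$ to any point of that curve is therefore at least $\max_{j'<j}|e^q_{j'n_{j'}}(t)|$, and (C2) applies.
- Curves with different $q$ are at distance at least one, and all prescribed values have modulus at most $3\kappa$.

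By Fact 2, the values extend to an autonomous $\varphi^*\in\mathcal F$.

Both $\bar x^q$ and $\bar x^q+e^q$ solve (1) for $\varphi^*$, with disturbances $0$ and $w_j=\dot e^q_{jn_j}$, respectively. With noises $0$ and $-He^q$, they produce the same output. Any estimator therefore errs by at least $|e^q_{ik}(T)|/2$ on one of them. For general $\delta$, use the largest dyadic level not exceeding it. ∎

**Remark 1.** If $\varphi_{ik}=0$ for all $k<n_i$, as in [1], then Step 1 and (7) with $\beta=0$ give the classical bound $\delta^{(n_i-k+1)/n_i}$ in each block. Errors compound only through couplings that enter before the last equation. The next theorem concerns the full class $\mathcal F$, not that subclass.

**Theorem 2.** *Let $0<\delta\le1$, $s_i=n_1\prod_{j=2}^i(n_j-1)$, and $\eta=\min\{\gamma,1\}$.*

*(i) For every linear cascade observer (4), every $t>0$ such that its gains are integrable on $[0,t]$, and all $l,i$,*
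$$\sup_{\varphi\in\mathcal F}\ \sup_{\text{admissible}}|x_{in_i}(t)-z^l_{in_i}(t)|\ge\frac{\eta^{i-1}}{2\cdot3^i}\,\delta^{1/s_i}.$$

*(ii) For $N=2$, every nonlinear cascade has worst-case error at least $\frac\eta2\delta^{1/s_2}$ in $x_{2n_2}(t)$, over the same class and at every $t>0$.*

*(iii) We have $r_i\le s_i$, with strict inequality exactly when at least two of $n_1,\dots,n_i$ are at least three.*

The constant in (i) does not depend on $t$ or on the gains. The bound therefore persists as $t$ approaches a deadline at which the gains diverge.

*Proof.* Put $S_j=\delta^{1/s_j}$, so that $S_1^{n_1}=\delta$ and $S_j^{n_j-1}=S_{j-1}$.

(i) Consider the systems whose only nonzero couplings are
$$\varphi_{j1}=a_j(t)\,x_{j-1,n_{j-1}},\qquad|a_j|\le\gamma,\qquad2\le j\le i.$$
Let $\xi=(x(0),w,v)$, and write $\Phi(\xi,a_2,\dots,a_i)=x_{in_i}(t)-z^l_{in_i}(t)$.

Group the plant and observer variables by block index. The joint system is then linear and block lower triangular, and $a_j$ only couples group $j-1$ into group $j$. Hence $\Phi$ is affine in each of its $i$ arguments separately. The same equations define $\Phi$ for complex arguments. In each argument,
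$$\Phi(p+\mathrm iq)=\Phi(p)+\mathrm i\big(\Phi(q)-\Phi(0)\big).$$
If $|\Phi|\le b$ for real admissible arguments, it follows that $|\Phi|\le3^ib$ for complex arguments with the same bounds.

Now define a complex trajectory by
$$x_{11}(s)=\delta e^{\mathrm is/S_1},\qquad x_{j1}=0,\quad x_{j2}(s)=\eta^{j-1}S_{j-1}e^{\mathrm is/S_j}\quad(2\le j\le i).$$
Fill the remaining coordinates of these blocks by differentiation, and set later blocks to zero. For $j\le i$, we have $|x_{jn_j}|=\eta^{j-1}S_j$ and $|\dot x_{jn_j}|\le1$. The trajectory solves (1) with
$$a_j=-x_{j2}/x_{j-1,n_{j-1}},\qquad|a_j|=\eta.$$
With $v=-Hx$, its output vanishes. The observer thus behaves as it does for $\xi=0$, and
$$\eta^{i-1}S_i=|\Phi(\xi,a)-\Phi(0,a)|\le2\cdot3^ib.$$

(ii) Let $\chi(s)=s/S_1$. Let $g$ be a wave of amplitude $\eta S_1$ and scale $S_2$, with phase chosen so that $g^{(n_2-2)}(t)=\eta S_2$. Consider two systems in which only $\varphi_{21}$ is nonzero, together with the following trajectories:

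| | $x_{1n_1}$ | $x_{22}$ | $\varphi_{21}$ |
|---|---|---|---|
| First | $S_1\sin\chi$ | $g$ | $-(g\sin\chi/S_1)\,x_{1n_1}$ |
| Second | $S_1\cos\chi$ | $0$ | $(g\cos\chi/S_1)\,x_{1n_1}$ |

In each case, $x_{11}$ is the wave of amplitude $\delta$ whose $(n_1-1)$th derivative is the listed signal, and the noise makes $y_1\equiv0$. The coordinates after $x_{22}$ are its successive derivatives. Both disturbances are bounded by one.

In both cases $\dot x_{21}=g\cos^2\chi$, so we can take the same $y_2$. Both nonlinearities vanish at all the observer's estimates, because their first blocks are zero. The observer therefore runs identically on the two systems, although the values of $x_{2n_2}(t)$ differ by $\eta S_2$.

(iii) We have $r_1=s_1$, and neither index changes when $m_i=0$. Suppose $i\ge2$ and $m_i\ge1$. Since $s_i\ge s_j(1+M_{ji})$, induction gives $r_jM_{ji}<s_i$. Also $n_1+M_{1i}<s_i$. Finally, $2+2M_{1i}\le s_i$, with equality exactly when $n_1=2$ and $m_i$ is the only nonzero number among $m_2,\dots,m_i$. ∎

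**Remark 2.** The complex trajectory in (i) is indistinguishable from zero, so Theorem 1 would be false for complex states. This explains the gap. A linear cascade automatically works for the complexified system, and hence cannot exploit the zero crossings of real errors.

## VI. Examples

The smallest case with a gap consists of two blocks of length three. Let $\dot x_{21}=x_{22}+\varphi_{21}(t,x_{13})$. The error in $x_{13}$ can reach $\delta^{1/3}$. Treating it as an arbitrary disturbance leaves $x_{22}$ uncertain by $\delta^{1/3}$ and $x_{23}$ by $\delta^{1/6}$. However, the error in $x_{13}$ must fall to order $\delta^{1/2}$ somewhere in every interval of length $\delta^{1/4}$. As a result, $x_{22}$ can be recovered to order $\delta^{1/2}$ and $x_{23}$ to order $\delta^{1/4}$.

The following values are computed from (2).

| Block lengths | Optimal error in the last block | Lower bound for linear cascades |
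|---|---|---|
| $(2,3)$ | $\delta^{1/4}$ | $\delta^{1/4}$ |
| $(3,3)$ | $\delta^{1/4}$ | $\delta^{1/6}$ |
| $(4,4)$ | $\delta^{1/8}$ | $\delta^{1/12}$ |
| $(4,3,5)$ | $\delta^{1/16}$ | $\delta^{1/32}$ |
| Seven blocks of length 3 | $\delta^{1/27}$ | $\delta^{1/192}$ |

For $N$ blocks of length three, the list in Section IV-A is $(3,1,\dots,1)$. A product of positive integers with a given sum of at least three can always be maximized with one factor at least three. Thus $r_N$ is the largest product with sum $N+2$. It grows like $3^{N/3}$, whereas $s_N=3\cdot2^{N-1}$.

For $N$ blocks of a common length $\nu\ge4$, it is optimal to cut the list everywhere. Then
$$r_N=\nu(\nu-2)^{N-1},\qquad s_N=\nu(\nu-1)^{N-1}.$$
In both families the optimal exponent decays exponentially with the number of blocks. The ratio $s_N/r_N$ also grows exponentially.

## VII. Conclusion

For real Lipschitz block-triangular systems with bounded disturbances in the last equations, the optimal small-noise error in block $i$ has order $\delta^{1/r_i}$. With sufficiently fast communication, a distributed observer attains this order by any prescribed time. Linear cascade observers with model-independent gains miss it once two blocks have length at least three.

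The optimal observer has memory that grows as $\delta\to0$, and its feasibility problem is generally nonconvex. The constants have not been optimized. It remains open whether a practical observer of fixed dimension attains the same exponent, and whether linear gains that feed later outputs back into earlier blocks can help. The exact exponents for $k=2<n_i$ and for sparse coupling patterns are also open.

## Appendix

### A. Proof of Lemma 1

Put $W_k=\max_{j\le k}L^{j-1}\|g_j\|$ and $W_0=0$. For $k<p$, Fact 1(b) gives
$$\langle g_{k+1}\rangle_{3^kL}\le\frac2L\langle g_k\rangle_{3^{k-1}L}+\beta+\gamma\max_{j\le k}\|g_j\|.$$
Multiply by $L^k$ and use $L\le1$. Induction on $k$ yields
$$L^{k-1}\langle g_k\rangle_{3^{k-1}L}\lesssim a(L)+LW_{k-1},\qquad1\le k\le p.$$
For $k=p$, this is (6).

Combining the same estimate with Fact 1(a), we obtain
$$
\begin{aligned}
L^{p-1}\|g_p\|&\lesssim a(L)+LW_p+DL^p,\\
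L^{k-1}\|g_k\|&\lesssim a(L)+LW_p+L^k\|g_{k+1}\|\qquad(k<p).
\end{aligned}
$$
Descending from $k=p$ gives $W_p\lesssim a(L)+DL^p+LW_p$. Since $W_p$ is finite, the last term can be absorbed when $L$ is at most a sufficiently small $L_0$. This proves (7). ∎

### B. Proof of Lemma 2

We use four ways of filling a block $j$. In each, the coordinates not specified are obtained from $e_{j,k+1}=\dot e_{jk}$, so the corresponding residuals vanish. All scales are at most one. Differentiating a wave divides its amplitude by its scale. For $j\ge2$, let $b$ be the last coordinate of block $j-1$.

*Source.* In block 1, let $e_{11}$ be a wave of amplitude $\delta/2$ and scale $L$. The last coordinate has amplitude $c_1\delta L^{1-n_1}$.

*Relay.* Suppose $b$ is a wave of amplitude $a\le L$ and scale $L$. Set $e_{j1}=0$ and $e_{j2}=\kappa b$. The residual $u_{j1}=-\kappa b$ satisfies (C2). The last coordinate has amplitude $\kappa aL^{-m_j}$.

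*Two rectifiers.* Suppose $b=c_{j-1}R\sin\chi$, where $\chi=t/R+\theta$ and $R\le L$. Let $g$ be any wave of amplitude $c_jR$ and scale $L$, and define
$$G=Rg\sin\chi\cos\chi.$$
Then
$$\dot G-g=-2g\sin^2\chi+R\dot g\sin\chi\cos\chi.$$
Each of $|g|$, $R|\dot g|$, and $R^2|\ddot g|$ is at most $\kappa c_{j-1}R$. It follows that
$$|G|\le\kappa R|b|,\qquad|\dot G-g|\le3\kappa|b|,\qquad|\dot G|\le4\kappa,\qquad|\ddot G-\dot g|\le6\kappa.$$
Thus both $G$ and $\dot G-g$ satisfy the bounds in (C2). This allows two constructions.

- **Type I**, for $m_j\ge1$. Set $e_{j1}=0$, $e_{j2}=G$, and $e_{j3}=g$. The nonzero residuals are $-G$ and $\dot G-g$. The last coordinate has amplitude $c_jRL^{1-m_j}$.
- **Type II**, for $R=\sqrt\delta$. Set $e_{j1}=G$ and $e_{j2}=g$. Then $|e_{j1}|\le\delta$, and the nonzero residual is $\dot G-g$. The last coordinate has amplitude $c_j\sqrt\delta\,L^{-m_j}$.

We now argue by induction on $i$, with $L=R_i$. For $i=1$, use the source. If $i\ge2$ and $m_i=0$, append a relay to the signal constructed for $i-1$. Otherwise, distinguish which term attains the maximum in (2).

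1. If $r_i=n_1+M_{1i}$, use a source at scale $L$, followed by relays up to block $i$. The final amplitude is $c_i\delta L^{1-n_1-M_{1i}}=c_iL$.

2. If $r_i=r_jM_{ji}$, choose the largest such $j$. Then $m_{j+1}\ge1$, since otherwise $j+1<i$ would give the same value. Take the signal constructed for $j$. Append a type I rectifier with $R=R_j\le L$, followed by relays up to block $i$. The final amplitude is $c_iR_jL^{1-M_{ji}}=c_iL$.

3. In the remaining case, $r_i=2+2M_{1i}$ and $n_1=2$, by the observation after (2). The signal for block 1 then has scale $R_1=\sqrt\delta$. Append a type II rectifier, followed by relays up to block $i$. The final amplitude is $c_i\sqrt\delta\,L^{-M_{1i}}=c_iL$.

In each case, the newly filled blocks $j$ have last coordinates of scale $L$ and amplitude $c_ja_j$, where $a_j$ is nondecreasing in $j$ and $a_i=L$. These amplitudes are at most $L/2$. This justifies the relays and gives the bounds on $e_{jn_j}$ and $\dot e_{jn_j}$ in (C1). The amplitude of $e_{12}$ does not exceed that of $e_{1n_1}$, so $|e_{12}|\le1/2$.

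In block $i$, the coordinates of index at least three are waves related by differentiation, so they have the stated amplitudes. Finally, the phase of the last source or of the last wave $g$ is free, and hence so is the phase of any one of the stated coordinates. ∎
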